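# An Exact Step-Size Barrier for Primal-Dual Algorithms with Prescribed Corrections, and an Algorithm That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many primal-dual algorithms for convex-concave saddle-point problems with a bilinear coupling $A$ enlarge their step sizes by adding a correction step. We determine how much can be gained in this way. The cost is the number $M$ of proximal subproblems with scalar parameters, and the error is the worst-case primal-dual gap over balls of radii $R_x$ and $R_y$.

For every nonzero bounded $A$ between Hilbert spaces of dimension at least two, and every $M\ge2$, the smallest error of a method with prescribed coefficients is exactly $\|A\|R_xR_y/(M-1)$. This holds even if the coefficients are arbitrary matrices depending on $A$ and on the iteration. A new algorithm attains this value at its last iterate, with the cost per iteration of the Chambolle–Pock method. For deterministic methods that compute their coefficients from the iterates, $M$ times the smallest error tends to $\|A\|_{\rm ess}R_xR_y$, where $\|A\|_{\rm ess}$ is the essential norm. For prescribed methods we also give bounds over general symmetric test sets, which agree up to a constant factor for cubes and $\ell_1$ balls.

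**Key words:** *saddle-point problem, primal-dual algorithm, step size, correction step, exact complexity*

**Mathematics Subject Classification:** *90C25, 90C47, 65K10, 68Q25*

## 1 Introduction

We study the saddle-point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \Phi(x,y):=\theta_1(x)-\langle y,Ax\rangle-\theta_2(y).\tag{1.1}$$

Here $\mathcal H_1,\mathcal H_2$ are real Hilbert spaces of dimension at least two, and $A:\mathcal H_1\to\mathcal H_2$ is a nonzero bounded operator with adjoint $A^T$. The sets $\mathcal X\subseteq\mathcal H_1$ and $\mathcal Y\subseteq\mathcal H_2$ are nonempty, closed and convex, and $\theta_1,\theta_2$ are continuous convex functions. Total variation (TV) image restoration is a standard example.

Primal-dual algorithms for (1.1) are built from the subproblems

$$\begin{aligned}\mathcal P_1(c,v)&:=\operatorname{Arg\,min}\{\Phi(x,v)+\tfrac r2\|x-c\|^2\mid x\in\mathcal X\},\\ \mathcal P_2(c,v)&:=\operatorname{Arg\,max}\{\Phi(v,y)-\tfrac s2\|y-c\|^2\mid y\in\mathcal Y\},\end{aligned}\tag{1.2}$$

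whose step sizes are $1/r$ and $1/s$. Chambolle and Pock [4] require $rs>\|A\|^2$, and much work has gone into weakening this condition.

He and Yuan [10] allow $rs>(1+\eta)^2\|A\|^2/4$, where $\eta\in[-1,1]$ is a combination parameter. They correct the output of (1.2) with a step length computed at each iteration. Li, Li and Wu [14] show that a constant step length $\alpha$ suffices. For $\eta=-1$ their algorithm therefore converges with any $r,s>0$. Other enlarged ranges appear in [2, 6, 9, 15, 25], and Xu and He [27] adapt the steps to the average spectrum of $A$.

A wider range of convergence need not give a faster algorithm. After $N$ iterations, the averaged output $(\hat x,\hat y)$ of [14] satisfies

$$\Phi(\hat x,y)-\Phi(x,\hat y)\le\frac{r\|x-x^0\|^2+s\|y-y^0\|^2}{2\alpha N}\qquad\forall\,(x,y)\in\mathcal X\times\mathcal Y.\tag{1.3}$$

The quantity that matters is the effective step size $\alpha/\sqrt{rs}$, and the admissible $\alpha$ decreases with $rs$. Over balls of radii $R_x,R_y$, the bound (1.3) is at best $\|A\|R_xR_y/N$ (Remark 5.4). The bound of [5] is $2\|A\|R_xR_y/N$, and over-relaxation can halve it.

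Two questions follow. How far can a better correction with prescribed coefficients go? What is lost by not computing the coefficients from the iterates? The lower bounds in [21, 26] give the order $1/N$ on specially constructed high-dimensional problems. They give neither the best possible guarantee nor a barrier for a given $A$.

We count the total number $M$ of subproblems, so $N$ iterations correspond to $M=2N$. The error is the worst-case gap over balls, defined in Section 2. Our contributions are the following.

(1). For every $A$ and every $M\ge2$, the best error of a method with prescribed coefficients is **exactly** $\|A\|R_xR_y/(M-1)$ (Theorem 5.2). The method may use its whole history, varying steps and arbitrary matrices built from $A$. Hence any guarantee (1.3) of such a method obeys
$$\alpha\|A\|/\sqrt{rs}\le2-1/N.$$

(2). Algorithm 1 attains this value in the non-ergodic sense (Theorem 4.2). It uses one product with $A$ or $A^T$ per subproblem and no inner products.

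(3). For arbitrary deterministic methods, the best error is at least $\sigma_{4M}(A)R_xR_y/(M-1)$, where $\sigma_k(A)$ is the $k$th singular value (Theorem 6.1). Moreover, $M$ times the best error tends to $\|A\|_{\rm ess}R_xR_y$ (Theorem 6.2). Asymptotically, adaptivity replaces the norm by the essential norm and gains nothing more.

(4). Over test sets other than balls, prescribed corrections can gain an unbounded factor over $\|A\|$. Theorem 5.5 determines the best error up to a constant factor for cubes and $\ell_1$ balls, and selects $r$ and $s$ separately.

Exact complexities were known for linear equations [19], smooth minimization [7, 13] and nonexpansive fixed-point problems [22]. To our knowledge, none was known for (1.1).

Several of our tools are borrowed. Anchoring is due to Halpern [8]. It was analyzed sharply in [12, 16, 22] and applied to primal-dual steps in [17]. Algorithm 1 differs by anchoring and correcting after each subproblem, and by a special last step, a device familiar from [13]. Polynomial lower bounds go back to [19], and [1] uses them for methods with prescribed steps. Dividing a chain between two proximal oracles is an idea of [26]. Section 6 uses space dilation [23] and accuracy certificates [18]. For matrix games, [11] obtains a different gain from adaptivity, in the number of matrix-vector products.

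Section 2 fixes the model. Sections 3 and 4 present and analyze the algorithm. Section 5 treats prescribed corrections, Section 6 treats adaptive ones, and Section 7 concludes.

## 2 Preliminaries

Write $u=(x,y)$ and $\Omega=\mathcal X\times\mathcal Y$. Let $f_1$ and $f_2$ be $\theta_1$ and $\theta_2$ plus the indicator functions of $\mathcal X$ and $\mathcal Y$.

A *call* chooses $i\in\{1,2\}$, $q\in\mathcal H_i$ and $\rho>0$, and returns the minimizer of $f_i(z)+\frac\rho2\|z-q\|^2$. Each subproblem in (1.2) is one call. A *method* knows $A$, a starting point $u^0$ and the radii $R_x,R_y>0$, and may compute freely with them. It learns about $f_1,f_2$ only through at most $M$ calls.

**Definition 2.1.** A method is *prescribed* if the indices $i$ and the parameters $\rho$ are fixed in advance, and every query $q$, as well as the output, is a fixed continuous affine function of the earlier answers. An *adaptive* method may use any deterministic rule.

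Prescribed methods include the algorithms of [4, 14] with fixed parameters, and their relaxed, inertial or anchored variants with fixed schedules. Line searches and the computed step length of [10] are adaptive.

Let $\mathcal B=\{u:\|x-x^0\|\le R_x,\ \|y-y^0\|\le R_y\}$, and consider all problems (1.1) with a saddle point in $\mathcal B$. Define

$$\operatorname{Gap}(\hat u):=\sup_{u\in\Omega\cap\mathcal B}\{\Phi(\hat x,y)-\Phi(x,\hat y)\},$$

with the value $+\infty$ if $\hat u\notin\Omega$. When $\Omega\subseteq\mathcal B$, this is the ordinary duality gap. Let $\mathcal E_M^{\rm pre}$ and $\mathcal E_M^{\rm ad}$ be the infima of the worst-case gap over prescribed and over adaptive methods, for the given $A$.

A translation adds only known linear terms to $\theta_1,\theta_2$, so we may assume $u^0=0$ in proofs. The model is also unchanged when the two variables are exchanged and $A$ is replaced by $-A^T$.

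Set $H=\operatorname{diag}(rI,sI)$ and
$$T(u):=(\partial f_1(x)-A^Ty)\times(\partial f_2(y)+Ax).$$
Adding the two subgradient inequalities gives

$$\Phi(\hat x,y)-\Phi(x,\hat y)\le\langle F,\hat u-u\rangle\qquad\forall F\in T(\hat u),\ u\in\Omega.\tag{2.1}$$

We use two further facts. The first follows by expanding both sides.

**Lemma 2.2.** *For vectors $z,z',a,a'$ and numbers $p,q$,*
$$\langle pz-qz',pa-qa'\rangle=(p-q)\big(p\langle z,a\rangle-q\langle z',a'\rangle\big)+pq\langle z-z',a-a'\rangle.$$

**Lemma 2.3** (Bernstein's inequality, see [3]). *A real trigonometric polynomial $p$ of degree at most $n$ satisfies $|p'(0)|\le n\max_\phi|p(\phi)|$.*

## 3 A Primal-Dual Algorithm with Prescribed Corrections

The algorithm alternates between the two variables. For odd $j$ put $\mathcal P_j=\mathcal P_1$ and $o^j=x^0$. For even $j$ put $\mathcal P_j=\mathcal P_2$ and $o^j=y^0$.

> **Algorithm 1.**
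>
> **Step 0.** Choose $M\ge2$ and $r,s>0$ with $rs\ge\|A\|^2$. Set $z^{-1}=x^0$ and $z^0=\tilde z^0=y^0$.
>
> For $j=1,\dots,M-1$, perform Steps 1 and 2.
>
> **Step 1 [Prediction Step].**
> $$\tilde z^j:=\mathcal P_j\Big(z^{j-2}+\tfrac1j(o^j-z^{j-2}),\ z^{j-1}\Big).\tag{3.1}$$
>
> **Step 2 [Correction Step].**
> $$z^j:=z^{j-2}+\tfrac{2j}{j+1}(\tilde z^j-z^{j-2}).\tag{3.2}$$
>
> **Step 3 [Output Step].**
> $$\tilde z^M:=\mathcal P_M\Big(\tilde z^{M-2}+\tfrac1{M-1}(o^M-\tilde z^{M-2}),\ \tilde z^{M-1}\Big).\tag{3.3}$$
>
> Return the pair $\hat u=(\hat x,\hat y)$ formed by $\tilde z^{M-1}$ and $\tilde z^M$.

**Remark 3.1.** Steps 1 and 2 do not depend on $M$. An output can be requested at any time for one extra subproblem. The correction (3.2) involves no product with $A$.

## 4 Convergence Analysis

After a translation and the substitution $(x,y)\mapsto(\sqrt r\,x,\sqrt s\,y)$, we may assume $u^0=0$, $r=s=1$ and $\|A\|\le1$. Put $K_j=A^T$ for odd $j$ and $K_j=-A$ for even $j$, so that $K_{j+1}=-K_j^T$. Then $\tilde z=\mathcal P_j(c,v)$ means that $a:=c+K_jv-\tilde z$ is a subgradient of the corresponding $f_i$ at $\tilde z$.

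Denote the subgradient produced at step $j$ by $a_j$. Set $a_0=0$ and $\pi_j=\langle\tilde z^j,a_j\rangle$.

### 4.1 A non-increasing quantity

Let $\xi_j=(j+1)z^j$ for $j\ge1$, let $\xi_j=0$ for $j\le0$, and put $d_j=(\xi_j-\xi_{j-2})/2$. The relations (3.1) and (3.2) read
$$j(\tilde z^j+a_j)=\xi_{j-2}+K_j\xi_{j-1},\qquad \xi_j=2j\tilde z^j-\xi_{j-2}.$$
Hence, for $0\le j\le M-1$,

$$j\tilde z^j=\xi_{j-2}+d_j=\xi_j-d_j,\qquad ja_j=K_j\xi_{j-1}-d_j.\tag{4.1}$$

**Lemma 4.1.** *Let $E_j=\|d_j\|^2+\|d_{j-1}\|^2-2\langle d_j,K_jd_{j-1}\rangle$. For $1\le j\le M-1$,*
$$L_j:=2j\pi_j+2(j-1)\pi_{j-1}+E_j\le0.$$

*Proof.* Since $\tilde z^1=d_1=-a_1$, we have $L_1=-\|d_1\|^2\le0$. For $j\ge2$, (4.1) gives

$$j\tilde z^j-(j-2)\tilde z^{j-2}=d_j+d_{j-2},\qquad ja_j-(j-2)a_{j-2}=2K_jd_{j-1}-d_j+d_{j-2}.$$

Because $K_j^T=-K_{j-1}$, the inner product of the right-hand sides is $E_{j-1}-E_j$. By Lemma 2.2 and the monotonicity of $\partial f_i$, the inner product of the left-hand sides is at least $2j\pi_j-2(j-2)\pi_{j-2}$. For $j=2$ the monotonicity term has coefficient zero. Thus $L_j\le L_{j-1}$. □

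### 4.2 Convergence rate in non-ergodic sense

**Theorem 4.2.** *Algorithm 1 produces $\hat u\in\Omega$ and $F\in T(\hat u)$ such that*

$$\langle F,u^0-\hat u\rangle\ge\frac{M-1}2\|F\|_{H^{-1}}^2,\tag{4.2}$$

*whether or not a saddle point exists. Consequently,*

$$\Phi(\hat x,y)-\Phi(x,\hat y)\le\frac{\|u-u^0\|_H^2}{2(M-1)}\qquad\forall u\in\Omega,\tag{4.3}$$

*and $\|F\|_{H^{-1}}\le2\|u^*-u^0\|_H/(M-1)$ for every saddle point $u^*$.*

*Proof.* Let $m=M-1$ and $e=m\tilde z^M-(m-1)\tilde z^{m-1}$, and put $g=d_{m-1}-e$. Step (3.3) gives $ma_M=mK_M\tilde z^m-e$. Using (4.1) and $K_{m-1}=K_M$, we obtain
$$ma_M-(m-1)a_{m-1}=K_Md_m+d_{m-1}-e.$$
Lemma 2.2 and monotonicity therefore yield

$$m\pi_M-(m-1)\pi_{m-1}\le\langle e,K_Md_m+d_{m-1}-e\rangle.$$

Multiply by two, add $L_m\le0$, and use $K_M=-K_m^T$. This gives

$$\begin{aligned}2m(\pi_M+\pi_m)&\le2\langle e,d_{m-1}-e\rangle-2\langle K_me,d_m\rangle-E_m\\ &=-\|e\|^2-\|K_mg-d_m\|^2-\big(\|g\|^2-\|K_mg\|^2\big)\\ &\le-\|e\|^2-\|K_mg-d_m\|^2.\end{aligned}\tag{4.4}$$

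Let $F\in T(\hat u)$ have the components $a_M-K_M\tilde z^m$ and $a_m-K_m\tilde z^M$. By (4.1),

$$m(a_M-K_M\tilde z^m)=-e,\qquad m(a_m-K_m\tilde z^M)=K_mg-d_m.$$

The coupling terms cancel in $\langle F,\hat u\rangle$, which therefore equals $\pi_M+\pi_m$. So (4.4) states that $2m\langle F,\hat u\rangle\le-m^2\|F\|^2$. This is (4.2).

By (2.1), the left-hand side of (4.3) is at most $-\frac m2\|F\|^2+\|F\|\|u\|\le\|u\|^2/(2m)$. For $u=u^*$ that left-hand side is nonnegative, which gives the bound on $\|F\|$. □

One exact proximal point step for the *coupled* problem, with step length $(M-1)/2$ in the metric $H$, satisfies (4.2) with equality. The $M$ decoupled subproblems thus give the same certificate as that implicit step. Certificates of this type underlie the inexact proximal methods of [24].

## 5 The Limit of Prescribed Corrections

### 5.1 The exact barrier

It is convenient to allow a test set $\mathcal B=u^0+\mathcal U\times\mathcal V$, with $\mathcal U$ and $\mathcal V$ bounded, closed, convex and symmetric about the origin.

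**Lemma 5.1.** *Let a prescribed method make $N_1$ calls to $f_1$ and have a finite worst-case gap $E$. Let $x\in\mathcal U$ and $y\in\mathcal V$ satisfy $x\perp A^Ty$.*

*(i) We have $\|x\|\|A^Ty\|\le2N_1E$.*

*(ii) If $\mathcal U$ is a ball and the first call is to $f_1$, then $\|x\|\|A^Ty\|\le(2N_1-1)E$.*

*Proof.* Put $w=A^Ty$. We may assume $x\ne0$ and $w\ne0$. Let
$$e_\phi=\cos\phi\,\frac{x}{\|x\|}+\sin\phi\,\frac{w}{\|w\|}.$$
Take $x_\phi=x$ in case (i), and $x_\phi=\|x\|e_\phi$ in case (ii). In both cases $x_\phi\in\mathcal U$. For $\varsigma=\pm1$, consider the problem

$$\mathcal X=\varsigma x_\phi+\mathbb Re_\phi,\qquad\mathcal Y=\mathbb Ry,\qquad\theta_1=0,\qquad\theta_2=-\varsigma\langle\cdot,Ax_\phi\rangle.$$

It has the saddle point $(\varsigma x_\phi,0)\in\mathcal B$. Testing with $(\varsigma x_\phi,\pm y)$ shows that the output satisfies

$$\hat x-\varsigma x_\phi\in\mathbb Re_\phi,\qquad|\langle w,\hat x-\varsigma x_\phi\rangle|\le E.\tag{5.1}$$

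Let $P_\phi$ and $P_y$ be the orthogonal projectors onto $\mathbb Re_\phi$ and $\mathbb Ry$. The two kinds of calls return

$$P_\phi q+\varsigma(I-P_\phi)x_\phi\qquad\text{and}\qquad P_yq+\varsigma\,\frac{\langle w,x_\phi\rangle}{\rho\|y\|^2}\,y.\tag{5.2}$$

Since the method is prescribed, every answer and the output are affine in $\varsigma$. Let $\beta(\phi)$ be the coefficient of $\varsigma$ in $\hat x$. It is a vector-valued trigonometric polynomial. Both terms in (5.2) that contain $\varsigma$ explicitly vanish at $\phi=0$, so $\beta(0)=0$.

Next we bound the degree of $\beta$. Note that $P_\phi$ has degree two.

- In case (i), $\langle w,x_\phi\rangle=0$. Only calls to $f_1$ raise the degree, each by at most two. Thus $\deg\beta\le2N_1$.
- In case (ii), $(I-P_\phi)x_\phi=0$ and $\langle w,x_\phi\rangle$ has degree one. The first answer does not depend on $\varsigma$. Thus $\deg\beta\le1+2(N_1-1)=2N_1-1$.

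Taking half the difference of (5.1) for the two signs gives
$$\beta(\phi)-x_\phi=t(\phi)e_\phi,\qquad |p(\phi)|\le E,\qquad\text{where } p(\phi):=\langle w,\beta(\phi)-x_\phi\rangle.$$
Here $t$ is smooth and $t(0)=-\|x\|$. The polynomial $p$ obeys the same degree bound as $\beta$. Since $p(\phi)=\|w\|t(\phi)\sin\phi$, we have $|p'(0)|=\|w\|\|x\|$. Lemma 2.3 gives both assertions. □

**Theorem 5.2.** *For the balls of Section 2, every $A$ and every $M\ge2$,*

$$\mathcal E_M^{\rm pre}=\frac{\|A\|R_xR_y}{M-1}.$$

*Algorithm 1 attains this value with $r=\|A\|R_y/R_x$ and $s=\|A\|R_x/R_y$.*

*Proof.* The upper bound is (4.3) with these parameters.

Consider a prescribed method with finite worst-case gap $E$, making $N_1$ calls to $f_1$ and $N_2$ calls to $f_2$. By symmetry, assume that its first call is to $f_1$. Since $\dim\mathcal H_1\ge2$, for each $y$ there is an $x\perp A^Ty$ of norm $R_x$. Lemma 5.1(ii), and Lemma 5.1(i) with the variables exchanged, give

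$$\|A\|R_xR_y\le(2N_1-1)E,\qquad\|A\|R_xR_y\le2N_2E.$$

The integers $2N_1-1$ and $2N_2$ sum to at most $2M-1$. One of them is therefore at most $M-1$. □

**Corollary 5.3.** *Suppose that a prescribed method with $2N$ calls satisfies (1.3), for some positive numbers $r,s,\alpha$, on every problem with coupling $A$ that has a saddle point. Then*
$$\frac{\alpha\|A\|}{\sqrt{rs}}\le2-\frac1N.$$
*Algorithm 1 with $rs=\|A\|^2$ attains equality.*

*Proof.* With $R_x=r^{-1/2}$ and $R_y=s^{-1/2}$, (1.3) bounds the gap by $1/(\alpha N)$. Compare this with Theorem 5.2. The last assertion is (4.3). □

**Remark 5.4.** The algorithm of [14] uses a parameter $\tau>(1+\eta)^2/4$, with $rs>\tau\|A\|^2$ and
$$\alpha\le\frac{2\sqrt\tau+c}{\sqrt\tau+1/\sqrt\tau+c},\qquad c=(1+\eta)\operatorname{sgn}(\tau-1).$$
This bound on $\alpha$ is at most $\sqrt\tau$, because $(\sqrt\tau-1)^2+c(\sqrt\tau-1)\ge0$. Thus $\alpha\|A\|/\sqrt{rs}<1$ throughout its parameter range.

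### 5.2 General test sets

For a bounded symmetric convex set $\mathcal U$, define
$$\operatorname{rad}\mathcal U=\sup_{x\in\mathcal U}\|x\|,\qquad\operatorname{wd}\mathcal U=\inf_w\ \sup\{\|x\|:x\in\mathcal U,\ x\perp w\}.$$

**Theorem 5.5.** *For the test set $u^0+\mathcal U\times\mathcal V$ and every even $M\ge2$,*

$$\frac{\operatorname{wd}\mathcal U\cdot\operatorname{rad}(A^T\mathcal V)+\operatorname{wd}\mathcal V\cdot\operatorname{rad}(A\mathcal U)}{2M}\le\mathcal E_M^{\rm pre}\le\frac{\operatorname{rad}\mathcal U\cdot\operatorname{rad}(A^T\mathcal V)+\operatorname{rad}\mathcal V\cdot\operatorname{rad}(A\mathcal U)}{M}.$$

*Proof.* For the lower bound, take suprema in Lemma 5.1(i) and in its exchanged version, and add the two inequalities.

For the upper bound we use the predictor of [14] with $\eta=-1$ and a matrix correction. The result is a known scheme, the Peaceman–Rachford form of the splitting in [20]. For any $r,s>0$, put

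$$Q=\begin{pmatrix}rI&A^T\\-A&sI\end{pmatrix},\qquad G=QH^{-1}Q^T=\begin{pmatrix}rI+A^TA/s&0\\0&sI+AA^T/r\end{pmatrix},$$

and iterate

$$\tilde u^k=\big(\mathcal P_1(x^k,y^k),\mathcal P_2(y^k,x^k)\big),\qquad F^k=Q(u^k-\tilde u^k),\qquad u^{k+1}=u^k-2G^{-1}F^k.$$

Then $F^k\in T(\tilde u^k)$. Both $\|F^k\|_{G^{-1}}^2$ and $\langle F^k,u^k-\tilde u^k\rangle$ equal $\|u^k-\tilde u^k\|_H^2$. It follows that

$$4\langle F^k,\tilde u^k-u\rangle=\|u^k-u\|_G^2-\|u^{k+1}-u\|_G^2.$$

By (2.1) and convexity, the average of $M/2$ predictors has gap at most $\sup_{u\in\mathcal B}\|u-u^0\|_G^2/(2M)$. Now choose
$$r=\frac{\operatorname{rad}(A^T\mathcal V)}{\operatorname{rad}\mathcal U},\qquad s=\frac{\operatorname{rad}(A\mathcal U)}{\operatorname{rad}\mathcal V},$$
passing to a limit if a radius vanishes. □

In dimension $n\ge2$, cubes and $\ell_1$ balls satisfy $\operatorname{wd}\ge\operatorname{rad}/\sqrt2$. For a cube, each vertex of a central hyperplane section has at least $n-1$ extreme coordinates. For an $\ell_1$ ball, intersect the hyperplane with a coordinate plane. So the two bounds differ by at most a factor $2\sqrt2$ for these sets.

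For two unit $\ell_1$ balls, the upper numerator is the largest row norm of $A$ plus its largest column norm. For the $n\times n$ matrix of ones this is $2\sqrt n$, whereas $\|A\|=n$.

## 6 The Limit of Adaptive Corrections

We return to balls. Define
$$\sigma_k(A)=\sup_{\dim W=k}\ \inf_{x\in W,\,\|x\|=1}\|Ax\|,$$
with $\sigma_k(A)=0$ if $k>\dim\mathcal H_1$. For a matrix these are the singular values. They are the same for $A$ and $A^T$. They decrease to the essential norm $\|A\|_{\rm ess}$, which is the distance from $A$ to the operators of finite rank.

### 6.1 A lower bound

**Theorem 6.1.** *For every $A$ and every $M\ge2$,*
$$\mathcal E_M^{\rm ad}\ge\frac{\sigma_{4M}(A)R_xR_y}{M-1}.$$
*In particular, Algorithm 1, with the parameters of Theorem 5.2, is exactly optimal among all deterministic methods whenever $\sigma_{4M}(A)=\|A\|$.*

*Proof.* Fix a method. We may assume that it makes exactly $M$ calls, the first of them to $f_1$. Let $0<\sigma<\sigma_{4M}(A)$.

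There are orthonormal families $(p_i)$ and $(v_i)$, $1\le i\le4M$, with $Ap_i=s_iv_i$ and $s_i\ge\sigma$. For $i\le2M$, put
$$w_i=(\sigma/s_i)v_i+\sqrt{1-\sigma^2/s_i^2}\;v_{2M+i}.$$
These vectors are orthonormal, and $\langle w_i,Ap_l\rangle=\sigma\delta_{il}$ for $i,l\le2M$.

We place $\mathcal X$ in the span of $p_1,\dots,p_{2M}$ and $\mathcal Y$ in the span of $w_1,\dots,w_{2M}$. Only the projections of the queries onto these spans matter. After identifying both spans with $\mathbb R^{2M}$ and rescaling, it suffices to prove the bound $1/(M-1)$ for $A=I$ and $R_x=R_y=1$.

Let $m=M-1$. For orthonormal vectors $e_1,\dots,e_m$, to be chosen below, set $e_0=e_{m+1}=0$ and
$$g_i=e_i-(-1)^ie_{i+1},\qquad0\le i\le m.$$
Vectors $g_i$ with indices of the same parity are orthogonal. Let $\mathcal X$ be the unit ball in the span of the $g_i$ with odd $i$, and $\mathcal Y$ the unit ball in the span of those with even $i$. Let $\theta_1=0$ and $\theta_2=-\langle b,\cdot\rangle$, where $b=e_1/\sqrt m$. Then $\Phi(x,y)=\langle y,b-x\rangle$.

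Call this the *full* problem. The *reduced* problem is obtained by omitting $g_m$. Both have saddle points in $\mathcal B$, by compactness.

When the method makes its query $q_{j+1}$, with $1\le j\le m$, choose $e_j$ orthogonal to $q_1,\dots,q_{j+1}$ and to $e_1,\dots,e_{j-1}$. This imposes at most $2M-2$ conditions, so the choice is possible.

The answer to $q_{j+1}$ is the projection of $q_{j+1}$ onto $\mathcal X$, or of $q_{j+1}+b/\rho$ onto $\mathcal Y$. The projected vector is orthogonal to all $g_i$ of the relevant parity with $i\ge j$, whatever the later choices. Hence the answer is determined by $g_0,\dots,g_{j-1}$, which are already known. Likewise, the first answer is $0$. The construction is therefore consistent, and the full and reduced problems give the same answers and the same output $\hat u$.

If $\hat u$ is infeasible for the reduced problem, its gap there is infinite. Otherwise, consider
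$$x^\sharp=\frac1{\sqrt m}\sum_{i=1}^me_i,\qquad y^\sharp=\frac1{\sqrt m}\sum_{i=1}^m(-1)^{i+1}e_i,$$
which are feasible for the full problem. The vector $y^\sharp$ is orthogonal to all $g_i$ with odd $i<m$. The vector $b-x^\sharp$ is orthogonal to all $g_i$ with even $i<m$. Thus
$$\Phi(\hat x,y^\sharp)-\Phi(x^\sharp,\hat y)=\langle y^\sharp,b\rangle=\frac1m.$$
Letting $\sigma$ tend to $\sigma_{4M}(A)$ completes the proof. □

### 6.2 The sharp asymptotic constant

**Theorem 6.2.** *For every $A$,*
$$\lim_{M\to\infty}M\,\mathcal E_M^{\rm ad}=\|A\|_{\rm ess}R_xR_y.$$

*Proof.* The lower bound follows from Theorem 6.1. For the upper bound, fix $\sigma>\|A\|_{\rm ess}$, and rescale so that $\sigma=R_x=R_y=1$ and $u^0=0$. Then $A=A_0+A_1$, with $\|A_0\|\le1$ and $A_1$ of finite rank.

Put $S_i(x,y)=(-A_i^Ty,A_ix)$. Let $P$ be the orthogonal projector onto the range of $S_1$, let $k$ be its rank, and let $P^\perp=I-P$. Fix $\epsilon>0$, $\delta\in(0,\frac12)$ and an integer $L\ge2$, and set $\lambda=(L-1)/2$.

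*1) One block of $L$ calls.* Given a center $v$, run Algorithm 1 from $v$ with $r=s=1$ and $L$ calls. Apply it to the problem with coupling $A_0$ in which $\langle S_1v,u\rangle$ is added to $f_1(x)+f_2(y)$. It returns $\hat u$ and $F_0$ satisfying (4.2).

The vector $F=F_0+S_1(\hat u-v)$ belongs to $T(\hat u)$. Since $S_1$ is skew and $P^\perp F=P^\perp F_0$,

$$\langle F,v-\hat u\rangle\ge\lambda\|P^\perp F\|^2.\tag{6.1}$$

The map $v\mapsto F$ is built from finitely many proximal and linear maps, and it vanishes at a saddle point $u^*\in\mathcal B$. Hence $\|F\|\le C\|v-u^*\|$, where $C>0$ depends only on $L,A_0,A_1$.

*2) The choice of centers.* Say that $u\in\mathcal B$ *survives* if $\langle F,\hat u-u\rangle\ge\epsilon$ for every block run so far. We maintain $v$, a number $D$, and an invertible operator $0\prec\Sigma\preceq I$, such that every survivor satisfies

$$\|v-u\|_{\Sigma^{-1}}^2\le D^2.\tag{6.2}$$

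Initially $v=0$, $\Sigma=I$ and $D^2=2$. Define
$$\kappa=\frac{\delta\epsilon}{25\lambda C^2},\qquad\Theta_0=k\log(1+1/\kappa),\qquad\beta=\frac{\delta^3}{40(1+\Theta_0)}.$$

Run a block at $v$, and stop if no point survives. Otherwise, (6.1) shows that every survivor satisfies

$$\langle F,v-u\rangle\ge\lambda\|P^\perp F\|^2+\epsilon.\tag{6.3}$$

Put $\gamma=\|F\|_\Sigma>0$ and distinguish two cases.

*Type I:* $(1-\delta)\lambda\gamma^2\le\lambda\|P^\perp F\|^2+\delta\epsilon$. Keep $\Sigma$ and set
$$v_+=v-2(1-\delta)\lambda\Sigma F,\qquad D_+^2=D^2-4(1-\delta)^2\lambda\epsilon.$$
Expanding the square and using (6.3) shows that (6.2) is preserved.

*Type II:* the opposite inequality holds. Set
$$v_+=v-\frac{\beta D}{2(1+\beta)}\frac{\Sigma F}\gamma,\qquad\Sigma_+^{-1}=\Sigma^{-1}+\beta\frac{FF^T}{\gamma^2},\qquad D_+^2=(1+\beta^2)D^2.$$
For a survivor, $t=\langle F,v-u\rangle/\gamma$ lies in $[0,D]$. The left-hand side of (6.2) changes by
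$$\beta t^2-\beta Dt+\frac{\beta^2D^2}{4(1+\beta)}\le\beta^2D^2,$$
so (6.2) is again preserved.

*3) The number of steps of type II.* On the range of $P$, let $Z=\kappa I+P\Sigma P$ and $\Theta=\log\det(Z/\kappa)$. Then $\Theta$ is nonnegative and starts at $\Theta_0$.

Suppose that $D\le2$ before a step of type II. Since a survivor exists, $\|v-u^*\|\le2+2\sqrt2\le5$. The type II inequality then gives
$$\kappa\|F\|^2\le\delta\epsilon/\lambda\le\gamma^2,\qquad\|P^\perp F\|\le\sqrt{1-\delta}\,\gamma.$$
For $h=P\Sigma F/\gamma$, these inequalities and $\Sigma\preceq I$ imply
$$\langle h,PF\rangle\ge\gamma-\|P^\perp F\|\ge\frac{\delta\gamma}2,\qquad\|PF\|_Z^2\le\kappa\|F\|^2+(\gamma+\|P^\perp F\|)^2\le5\gamma^2.$$
By the Cauchy–Schwarz inequality, $\|h\|_{Z^{-1}}^2\ge\delta^2/20$. Since $Z_+=Z-\frac\beta{1+\beta}hh^T$, the step decreases $\Theta$ by at least $\beta\delta^2/40$.

As long as $D\le2$, the number $n_2$ of these steps therefore satisfies
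$$n_2\le\frac{40\Theta_0}{\beta\delta^2},\qquad\text{and hence}\qquad D^2\le2(1+\beta^2)^{n_2}\le2e^\delta<4.$$
By induction, both bounds hold throughout the run. For fixed $L$ and $\delta$, this gives $n_2=O(\log^2(1/\epsilon))$ as $\epsilon\to0$.

*4) The total cost.* After $n_1$ steps of type I,
$$0\le D^2\le2e^\delta-4n_1(1-\delta)^2\lambda\epsilon.$$
So the procedure stops after at most

$$L(n_1+n_2+1)\le\frac L{L-1}\,\frac{e^\delta}{(1-\delta)^2}\,\frac1\epsilon+O\big(\log^2(1/\epsilon)\big)\tag{6.4}$$

calls, uniformly over all problems.

At that point no $u\in\mathcal B$ survives. By the minimax theorem, there are convex weights $\omega_j$, determined by the outputs $(\hat u_j,F_j)$ of the blocks, such that
$$\sum_j\omega_j\langle F_j,\hat u_j-u\rangle\le\epsilon\qquad\forall u\in\mathcal B.$$
By (2.1) and convexity, $\sum_j\omega_j\hat u_j$ has gap at most $\epsilon$.

In (6.4), first let $\epsilon\to0$, and then let $\delta\to0$ and $L\to\infty$. Undoing the scaling gives $\limsup_M M\mathcal E_M^{\rm ad}\le\sigma R_xR_y$. Finally, let $\sigma$ decrease to $\|A\|_{\rm ess}$. □

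### 6.3 Couplings from imaging

Let $A=\nabla$ be the forward-difference gradient on an $n\times n$ image with Neumann boundary conditions. Its squared singular values are
$$4\sin^2\frac{\pi i}{2n}+4\sin^2\frac{\pi j}{2n},\qquad0\le i,j<n.$$
Suppose that $l=\lceil2\sqrt M\rceil\le n$. There are at least $4M$ pairs with $i,j\ge n-l$, so $\sigma_{4M}(\nabla)\ge\|\nabla\|\cos\frac{\pi l}{2n}$. Theorems 5.2 and 6.1 give

$$\cos\frac{\pi l}{2n}\ \mathcal E_M^{\rm pre}\le\mathcal E_M^{\rm ad}\le\mathcal E_M^{\rm pre}.$$

For a $512\times512$ image and 200 iterations ($M=400$), the cosine exceeds $0.99$. With this coupling and general $\theta_1,\theta_2$, no deterministic method improves the guarantee of Algorithm 1 by as much as one percent.

For a compact coupling, such as an integral blur operator with a square-integrable kernel, the conclusion is the opposite. There $\|A\|_{\rm ess}=0$, and $\mathcal E_M^{\rm ad}/\mathcal E_M^{\rm pre}\to0$.

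## 7 Conclusions

We determined the best worst-case gap over balls that prescribed corrections can deliver with scalar proximal parameters. It is $\|A\|R_xR_y/(M-1)$ for every coupling, and Algorithm 1 attains it at its last iterate. This improves the earlier guarantees recalled in Section 1 by a factor of about two, and no further refinement is possible within this class. Deterministic adaptive corrections asymptotically replace $\|A\|$ by $\|A\|_{\rm ess}$.

These results concern the worst case over general convex terms accessed by proximal calls. They do not exclude faster convergence on a particular TV model or under strong convexity, and they do not cover randomized methods. The method of Section 6.2 serves to establish the complexity bound. We have not tested any of the algorithms numerically.
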